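# Epistemic Skills and the Continuum: How Many Worlds Does Oblivion Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the models of Liang and Wáng's logics of epistemic skills have to be. Over their weighted models, with a countably infinite set of skills, the Löwenheim number of each of the 2048 logics is identified exactly. It is $\aleph_0$ for 648 logics, including the logic of arbitrary upskilling. It is the dominating number $\mathfrak d$ for 264 logics, including the logic of arbitrary downskilling. It is the continuum $\mathfrak c$ for the remaining 1136, including the full logic. Each uncountable bound is attained by an explicit formula with three agents and one atomic proposition. Consequently ZFC, if consistent, does not decide whether every satisfiable formula of the logic of arbitrary downskilling has a model smaller than the continuum.

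## 1. Introduction

Epistemic logic describes knowledge through the worlds that an agent cannot tell apart [FHMV95]. In the logics of *epistemic skills* of Liang and Wáng [LW24, LW26], this depends on a set of skills held by the agent. Gaining skills models learning, and losing them models oblivion. Quantifiers over these changes express *knowability* and *forgettability*. Four kinds of group knowledge, four kinds of update and three quantifiers combine into 2048 logics.

For the logics with neither updates nor quantifiers, [LW26] settles the complexity of satisfiability by reductions to standard modal and dynamic logics, where small models are available. It leaves satisfiability with quantifiers open and gives no bound on the size of models in that case. It also stresses that its quantifiers range over semantic objects, whereas those of arbitrary announcement logic range over formulas [BBD+08]. There are continuum many skill sets, so even the existence of countable models is in question.

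This paper finds the exact limit of small-model theorems for these logics among infinite cardinals. The *Löwenheim number* of a logic is the least infinite cardinal $\kappa$ such that every satisfiable formula has a model with at most $\kappa$ worlds. Theorem 4.8 computes it for all 2048 logics. Three cases illustrate the result.

- With individual knowledge and arbitrary upskilling, countable models suffice.
- With individual knowledge and arbitrary downskilling, the Löwenheim number is $\mathfrak d$, the least size of a family of functions $\omega\to\omega$ that dominates every such function.
- With field knowledge and arbitrary downskilling, it is $\mathfrak c=2^{\aleph_0}$.

Knowability and forgettability thus make different demands on models, although their definitions are dual. The classification is a theorem of ZFC, and it also holds over reflexive models, where knowledge is factive.

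Earlier lower bounds for quantified epistemic updates concern computation. Examples are the undecidability of quantified announcements [ÅDF16] and their $\Sigma^1_1$-hardness with common knowledge [GK23]. The closest work on cardinality is Kracht's study of the Kuznetsov index [Kra99], which extends constructions of Thomason and Chagrov. There, specially designed axioms force large frames through frame validity, which quantifies over sets of worlds. Here a formula is evaluated in one model, and its quantifiers range over subsets of a fixed countable set.

Several techniques are adapted from set theory. The last step of the lower bound $\mathfrak d$ follows the pattern of Ketonen's argument about families with fewer than $\mathfrak d$ generators [Ket76]. The matching upper bound uses Laver trees [Lav76] and a rank of the kind used by Baumgartner and Dordal [BD85]. Its covering step resembles van Douwen's computation of the cofinality of the compact subsets of $\mathbb Q$ [vD84].

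Section 2 recalls the logics and presents a reference model. Section 3 proves the lower bounds. Section 4 proves the upper bounds and assembles the classification. Section 5 discusses what remains open.

## 2. Logics

**Convention 2.1.** As in [LW26], the sets $\mathsf P$ of atoms, $\mathsf A$ of agents and $\mathsf S$ of skills are countably infinite, and a *group* is a finite nonempty set of agents. We write $X\subseteq^*Y$ if $X\setminus Y$ is finite, and $X=^*Y$ if also $Y\subseteq^*X$.

### 2.1. Syntax

The full language is generated by

$$
\begin{aligned}
\varphi::={}&p\mid\neg\varphi\mid(\varphi\to\varphi)\mid K_a\varphi\mid C_G\varphi\mid D_G\varphi\mid E_G\varphi\mid F_G\varphi\mid{}\\
&(+_S)_a\varphi\mid(-_S)_a\varphi\mid(=_S)_a\varphi\mid(\equiv_b)_a\varphi\mid\boxplus_a\varphi\mid\boxminus_a\varphi\mid\Box_a\varphi ,
\end{aligned}
$$

with $p$ an atom, $a,b$ agents, $G$ a group and $S$ any subset of $\mathsf S$. Put

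$$\Omega=\{C,D,E,F,+,-,=,\equiv,\boxplus,\boxminus,\Box\}.$$

For $\Lambda\subseteq\Omega$, the logic $\mathrm L_\Lambda$ has the Boolean connectives, the operators $K_a$ and the operators listed in $\Lambda$. The *quantifiers* are $\boxplus$, $\boxminus$ and $\Box$, and $Q$ always denotes one of them. A hat marks a dual, as in $\widehat K_a=\neg K_a\neg$ and $\widehat Q_a=\neg Q_a\neg$.

### 2.2. Semantics

**Definition 2.2** ([LW26]). A *model* $M=(W,E,C,\beta)$ consists of a nonempty set $W$ of worlds and functions $E:W^2\to\wp(\mathsf S)$, $C:\mathsf A\to\wp(\mathsf S)$ and $\beta:W\to\wp(\mathsf P)$. The function $E$ is symmetric and satisfies *positivity*: $E(w,u)=\mathsf S$ implies $w=u$.

Say that a skill set $X$ *links* $w$ to $u$ if $X\subseteq E(w,u)$. Atoms and connectives are interpreted as usual. The other clauses are as follows.

- $K_a\psi$, $D_G\psi$ and $F_G\psi$ hold at $w$ when $\psi$ holds at every world linked to $w$ by $C(a)$, by $\bigcup_{a\in G}C(a)$ and by $\bigcap_{a\in G}C(a)$, respectively.
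- $E_G\psi$ holds when $K_a\psi$ holds for all $a\in G$, and $C_G\psi$ holds when $E_G^n\psi$ holds for all $n\ge1$.
- The four updates evaluate $\psi$ after replacing $C(a)$ with $C(a)\cup S$, $C(a)\setminus S$, $S$ and $C(b)$, respectively.
- $Q_a\psi$ holds when $\psi$ holds after every replacement of $C(a)$ with a member of $\mathrm{rg}_Q(C(a))$, where

$$\mathrm{rg}_\boxplus(X)=\{Y:X\subseteq Y\subseteq\mathsf S\},\qquad \mathrm{rg}_\boxminus(X)=\wp(X),\qquad \mathrm{rg}_\Box(X)=\wp(\mathsf S).$$

A model is *reflexive* if $E(w,w)=\mathsf S$ for all $w$. It is an *S5 model* if, in addition, $E(w,u)\cap E(u,v)\subseteq E(w,v)$ always holds.

### 2.3. Model size

The *size* of a model is $|W|$, and $\ell(\Lambda)$ denotes the Löwenheim number of $\mathrm L_\Lambda$.

A family $\mathcal D\subseteq\omega^\omega$ is *dominating* if every $f\in\omega^\omega$ is bounded pointwise by a member of $\mathcal D$. The least size of such a family is $\mathfrak d$. (Eventual domination gives the same cardinal.) We use the following standard facts [Bla10].

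- $\aleph_1\le\mathfrak d\le\mathfrak c$.
- There is an *almost disjoint family* of size $\mathfrak c$: a family of infinite subsets of $\omega$ with pairwise finite intersections.
- If ZFC is consistent, then it is consistent with each of $\aleph_1=\mathfrak c$, $\ \aleph_1=\mathfrak d<\mathfrak c$ and $\aleph_1<\mathfrak d=\mathfrak c$.

### 2.4. A reference model

The worlds of $M^*$ are the pairs $(X,Y)$ of skill sets such that $\mathsf S\setminus X$ is infinite and either $Y=^*X$ or $Y=\mathsf S$. A world $(X,\mathsf S)$ is a *centre*, and the other worlds are *leaves*. Put

$$
E((X,Y),(X',Y'))=\begin{cases}\mathsf S&\text{if }X=X'\text{ and }Y=Y',\\ Y\cap Y'&\text{if }X=X'\text{ and }Y\ne Y',\\ \emptyset&\text{if }X\neq X'.\end{cases}
$$

A fixed atom $p$ is true exactly at the leaves. A fixed agent $c$ has $C(c)=\emptyset$, so $K_c$ ranges over all worlds. Other capabilities will be specified as needed. This is an S5 model.

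A skill set $Z$ links the centre $(X,\mathsf S)$ to some $p$-world exactly when $Z\subseteq^*X$. Every skill set links each leaf to a $p$-world, namely that leaf.

## 3. Lower Bounds on Model Size

All formulas in this section use only the atom $p$ and three distinct agents $a,b,c$. The skills of $c$ are never changed.

### 3.1. Comparing skill sets

The *terms* $a$, $b$, $a\cup b$ and $a\cap b$ stand for the current skill sets of $a$ and $b$, their union and their intersection. Define

$$\langle a\rangle=\widehat K_ap,\qquad\langle b\rangle=\widehat K_bp,\qquad\langle a\cup b\rangle=\widehat D_{\{a,b\}}p,\qquad\langle a\cap b\rangle=\widehat F_{\{a,b\}}p.$$

For terms $s,s'$, define

$$(s\preceq s')=K_c(\langle s'\rangle\to\langle s\rangle),\qquad \mathrm{pos}(s)=\neg K_c\langle s\rangle .$$

Write $s\approx s'$ for $s\preceq s'\wedge s'\preceq s$, and $s\prec s'$ for $s\preceq s'\wedge\neg(s'\preceq s)$.

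Given any model $M$ and world $w$, let $U=\{u:C(c)\subseteq E(w,u)\}$. The *type* of a skill set $X$ is

$$t(X)=\{u\in U: X\subseteq E(u,v)\text{ for some }v\text{ with }p\in\beta(v)\}.$$

Write $X\preceq Y$ if $t(X)\supseteq t(Y)$, and derive $\approx$ and $\prec$ as above. Call $X$ *positive* if $t(X)\ne U$. At $w$, the abbreviations express exactly these relations between the current values of the terms.

Two observations will be used without comment. First, $X\subseteq Y$ implies $X\preceq Y$, so supersets of positive sets are positive. Second, if $K_c\psi$ holds at some $u\in U$, then $\psi$ holds at $w$ under the same capabilities, because $E$ is symmetric.

**Definition 3.1.** For each quantifier $Q$, let

$$
\begin{aligned}
\mathsf{inf}^Q={}&\widehat Q_a\mathrm{pos}(a)\wedge Q_a\big(\mathrm{pos}(a)\to\widehat Q_b(\mathrm{pos}(b)\wedge b\prec a)\big)\\
&\wedge Q_b\big(\mathrm{pos}(b)\to\widehat Q_a(\mathrm{pos}(a)\wedge a\prec b)\big),\\[2pt]
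\mathsf{field}^Q={}&\widehat Q_a\mathrm{pos}(a)\wedge Q_a\big(\mathrm{pos}(a)\to\widehat Q_b(\mathrm{pos}(a\cap b)\wedge a\cap b\prec a)\big)\\
&\wedge Q_b\widehat K_c\big(\langle b\rangle\wedge Q_a(\langle a\rangle\to K_c(a\preceq a\cap b))\big).
\end{aligned}
$$

Further, let

$$
\begin{aligned}
\mathsf{lift}&=\boxminus_a\boxminus_b\big(b\preceq a\to\widehat\boxminus_a(a\approx b)\big),\\
\mathsf{name}&=\boxminus_a\widehat\boxminus_b(a\approx b)\wedge\boxminus_b\widehat K_c\big(\langle b\rangle\wedge\boxminus_a(\langle a\rangle\to K_c(a\preceq b))\big),\\
\mathsf{dense}&=\boxminus_a\boxminus_b\Big(b\prec a\cup b\to\widehat K_c\big(\neg\langle a\cup b\rangle\wedge\widehat\boxminus_a(\langle a\cup b\rangle\wedge K_c(b\prec a\cup b))\big)\Big),\\
\delta&=\mathsf{inf}^\boxminus\wedge\mathsf{lift}\wedge\mathsf{name},\\
\mathsf{dist}&=\mathrm{pos}(a)\wedge\mathsf{name}\wedge\mathsf{dense}.
\end{aligned}
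$$

Note that $\delta$ is a formula of $\mathrm L_\boxminus$.

**Lemma 3.2.** *The following formulas hold at every world of $M^*$:*

1. *$\delta$, $\mathsf{dist}$ and $\mathsf{field}^\boxminus$, if $C(a)=^*C(b)$ and these sets are infinite;*
2. *$\mathsf{inf}^\boxplus$ and $\mathsf{field}^\boxplus$, if $C(a)$ and $C(b)$ are finite;*
3. *$\mathsf{inf}^\Box$ and $\mathsf{field}^\Box$, for any $C(a)$ and $C(b)$.*

*Proof.* For $Y\subseteq\mathsf S$, let $u_Y$ be the centre $(Y,\mathsf S)$ if $\mathsf S\setminus Y$ is infinite, and any leaf otherwise. Then $u_Y\in t(X)$ iff $X\subseteq^*Y$. By Section 2.4, it follows that $\preceq$ is $\subseteq^*$ and that the positive sets are the infinite sets, whatever the world of evaluation.

In each of the three cases, the ranges of both agents consist, up to $=^*$, of all subsets of one infinite set. This gives the first conjunct of $\mathsf{name}$. Since every infinite set splits into two infinite sets, it also gives $\mathsf{inf}^Q$ and the first two conjuncts of $\mathsf{field}^Q$. In the last conjuncts of $\mathsf{name}$ and $\mathsf{field}^Q$, the world $u_Y$ is a witness when $b$ holds $Y$.

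Finally, let $a$ hold $X$ and $b$ hold $Y$. For $\mathsf{lift}$, reduce $X$ to $X\cap Y$. The antecedent of $\mathsf{dense}$ says that $X\setminus Y$ is infinite. Split this set into infinite parts $X'$ and $X''$, move to $u_{Y\cup X'}$, and reduce $X$ to $X'$. ∎

**Lemma 3.3.** *Let $M$ be any model and $w$ a world, and put $A=C(a)$ and $B=C(b)$.*

1. *If $\mathsf{inf}^Q$ holds at $w$, there are $X\in\mathrm{rg}_Q(A)$ and $Z_0,Z_1,\ldots\in\mathrm{rg}_Q(B)$ with $X\succ Z_0\succ Z_1\succ\cdots$. In particular, $W$ is infinite.*
2. *If $\mathsf{lift}$ holds at $w$, then for all $X\subseteq A$ and $Z\subseteq B$ with $Z\preceq X$ there is $Y\subseteq X$ with $Y\approx Z$.*
3. *If $\mathsf{name}$ holds at $w$, then every $Y\subseteq A$ has a* name*: a world $u\in t(Y)$ such that $X\preceq Y$ whenever $X\subseteq A$ and $u\in t(X)$.*

*Proof.* For (1), start with the first conjunct and apply the other two alternately. The types $t(Z_n)$ form a strictly increasing sequence of subsets of $W$. Statement (2) is the meaning of $\mathsf{lift}$. For (3), the first conjunct gives $Z\subseteq B$ with $Z\approx Y$, and the second, applied to $Z$, gives $u$. ∎

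### 3.2. Logics with arbitrary downskilling: at least $\mathfrak d$

Throughout this subsection, assume $M,w\models\delta$. Put $A=C(a)$, and take $Z_0\succ Z_1\succ\cdots$ from Lemma 3.3(1). Call $X\subseteq A$ *large* if $Z_n\preceq X$ for some $n$. Then $A$ is large.

The language cannot mention individual skills. Nevertheless, $\delta$ guarantees that a type can be lowered while any prescribed finite set of skills is retained.

**Lemma 3.4.** *If $X$ is large and $I\subseteq X$ is finite, there is a large $X'$ with $I\subseteq X'\subseteq X$ and $X'\prec X$.*

*Proof.* Suppose not. Then every large set between $I$ and $X$ has the type of $X$. Choose $n$ with $Z_n\preceq X$, and put $m=2^{|I|}$ and $X_0=X$.

For $i=0,\dots,m$, assume that $I\subseteq X_i\subseteq X$ and $X_i\approx X$. Lemma 3.3(2) gives $Y_i\subseteq X_i$ with $Y_i\approx Z_{n+m-i}$. Put $X_{i+1}=Y_i\cup I\subseteq X_i$. This set is large, so $X_{i+1}\approx X$ and the construction continues.

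There are $i<j\le m$ with $Y_i\cap I=Y_j\cap I$. Since $Y_j\subseteq X_{i+1}=Y_i\cup I$, we get $Y_j\subseteq Y_i$. Hence $Z_{n+m-j}\preceq Z_{n+m-i}$, contradicting the strict descent of the $Z_k$. ∎

**Theorem 3.5.** *The formula $\delta$ is satisfiable, and each of its models has at least $\mathfrak d$ worlds.*

*Proof.* Satisfiability is Lemma 3.2(1). For the bound, identify $\mathsf S$ with $\omega$. We define large sets $X_\sigma$ for $\sigma\in\omega^{<\omega}$, starting with $X_\emptyset=A$. By Lemma 3.4, choose a large $X_{\sigma^\frown k}\subseteq X_\sigma$ such that $X_{\sigma^\frown k}\prec X_\sigma$ and $X_{\sigma^\frown k}$ retains every element of $X_\sigma$ that is at most the largest entry of $\sigma^\frown k$.

For $f\in\omega^\omega$, put $Y_f=\bigcap_nX_{f\restriction n}$. By construction,

$$X_{f\restriction n}\cap\{0,\dots,f(n)\}\subseteq Y_f\qquad\text{and}\qquad Y_f\prec X_{f\restriction n}\qquad\text{for all }n.\tag{1}$$

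Assign to $f$ a pair $(u,v)$ of worlds such that $u$ is a name of $Y_f$, $p\in\beta(v)$ and $Y_f\subseteq E(u,v)$. If $X_{f\restriction n}\subseteq E(u,v)$, then $u\in t(X_{f\restriction n})$, so $X_{f\restriction n}\preceq Y_f$, contrary to (1). Thus $X_{f\restriction n}\setminus E(u,v)$ is nonempty. It is disjoint from $Y_f$, so (1) gives

$$f(n)<\min\big(X_{f\restriction n}\setminus E(u,v)\big).$$

For a fixed pair $(u,v)$, the right side depends only on $f\restriction n$. The initial segments of the functions assigned to $(u,v)$ therefore form a finitely branching tree. Its levels are finite, so a single $g_{u,v}\in\omega^\omega$ bounds all these functions. The functions $g_{u,v}$ form a dominating family. Hence $|W|^2\ge\mathfrak d$, and so $|W|\ge\mathfrak d$. ∎

### 3.3. Quantifiers with field or distributed knowledge: when $\mathfrak c$ is needed

The next two lemmas assume that $a$ and $b$ quantify over the same skill sets. Theorem 3.8 then enforces this assumption by a formula.

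**Lemma 3.6.** *If $M,w\models\mathsf{field}^Q$ and $\mathrm{rg}_Q(C(a))=\mathrm{rg}_Q(C(b))$, then $|W|\ge\mathfrak c$.*

*Proof.* The common range $\mathcal I$ is a closed interval of $(\wp(\mathsf S),\subseteq)$. The first two conjuncts give sets $X_0\supseteq X_1\supseteq\cdots$ in $\mathcal I$ with $X_{n+1}\prec X_n$. For each $N$ in an almost disjoint family of size $\mathfrak c$, put

$$Y_N=X_0\setminus\bigcup_{n\in N}(X_n\setminus X_{n+1}).$$

This set lies between $\bigcap_nX_n$ and $X_0$, so it belongs to $\mathcal I$. The third conjunct gives a pair $(u,v)$ with $Y_N\subseteq E(u,v)$ such that

$$X\in\mathcal I\text{ and }X\subseteq E(u,v)\quad\Longrightarrow\quad X\preceq X\cap Y_N.$$

Suppose that distinct $N,N'$ receive the same pair. Choose $m\in N$ above all members of $N\cap N'$. Then $X_m\subseteq Y_N\cup Y_{N'}\subseteq E(u,v)$. Therefore

$$X_m\preceq X_m\cap Y_N\subseteq X_{m+1}\prec X_m,$$

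which is impossible. So there are at least $\mathfrak c$ pairs of worlds. ∎

**Lemma 3.7.** *If $M,w\models\mathsf{dist}$ and $C(a)=C(b)$, then $|W|\ge\mathfrak c$.*

*Proof.* Put $A=C(a)$. By $\mathsf{name}$, some world satisfies $p$, so $t(\emptyset)=U$. Since $A$ is positive, $\emptyset\prec A$.

Suppose $Y\subseteq X\subseteq A$ and $Y\prec X$. Apply $\mathsf{dense}$ with $a$ holding $X$ and $b$ holding $Y$. It gives $X'\subseteq X$ such that $Y\prec Y\cup X'$ and $t(Y\cup X')$ contains a world outside $t(X)$. Thus $Y\prec Y\cup X'\prec X$.

Repeated interpolation yields sets $X_r\subseteq A$, for dyadic $r\in[0,1]$, such that $r<r'$ implies both $X_r\subseteq X_{r'}$ and $X_r\prec X_{r'}$. For real $x\in[0,1]$, put $Y_x=\bigcup_{r\le x}X_r$. If $x<y$, choose dyadic $r,r'$ with $x<r<r'<y$. Then $Y_x\subseteq X_r\prec X_{r'}\subseteq Y_y$.

So the sets $Y_x$ have distinct types. Sets with a common name have the same type, so their names are $\mathfrak c$ distinct worlds. ∎

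**Theorem 3.8.** *Let $\theta=\mathrm{pos}(a)\wedge a\approx b$. Each formula in Table 1 is satisfiable, and each of its models has at least $\mathfrak c$ worlds.*

**Table 1.** Formulas that need continuum many worlds.

| Row | Operators | Formula |
|---|---|---|
| 1 | $F,\Box$ | $\mathsf{field}^\Box$ |
| 2 | $F,\boxminus$ | $\mathrm{pos}(a\cap b)\wedge\boxminus_a\boxminus_b(\theta\to\mathsf{field}^\boxminus)$ |
| 3 | $F,\boxplus,D$ | $\neg\mathrm{pos}(a\cup b)\wedge\boxplus_a\boxplus_b(\neg\mathrm{pos}(a\cup b)\to\mathsf{field}^\boxplus)$ |
| 4 | $F,\boxplus,-$ | $(-_{\mathsf S})_a(-_{\mathsf S})_b\,\mathsf{field}^\boxplus$ |
| 5 | $F,\boxplus,=$ | $(=_\emptyset)_a(=_\emptyset)_b\,\mathsf{field}^\boxplus$ |
| 6 | $F,\boxplus,\equiv$ | $(\equiv_a)_b\,\mathsf{field}^\boxplus$ |
| 7 | $D,\boxminus,+$ | $(+_{\mathsf S})_a(+_{\mathsf S})_b\,\mathsf{dist}$ |
| 8 | $D,\boxminus,=$ | $(=_{\mathsf S})_a(=_{\mathsf S})_b\,\mathsf{dist}$ |
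| 9 | $D,\boxminus,\equiv$ | $(\equiv_a)_b\,\mathsf{dist}$ |
| 10 | $D,\boxminus,Q$ with $Q\in\{\boxplus,\Box\}$ | $\mathrm{pos}(a)\wedge Q_aQ_b(\theta\to\mathsf{dist})$ |

*Proof.* By Lemma 3.2, the formulas hold in $M^*$, with $C(a)=C(b)=\emptyset$ in rows 3–6 and $C(a)=C(b)=\mathsf S$ in the other rows.

Now take any model of one of the formulas. In row 1, Lemma 3.6 applies directly. In rows 4–9, the updates give $a$ and $b$ the same skills. In rows 2, 3 and 10, instantiate both outer quantifiers with $C(a)\cap C(b)$, with $C(a)\cup C(b)$ and with $\mathsf S$, respectively. The first conjunct ensures that the antecedent then holds. None of these changes affects $W$, so Lemma 3.6 or 3.7 gives the bound. ∎

## 4. Upper Bounds on Model Size

Fix a formula $\varphi$ of $\mathrm L_\Lambda$ and a model $M=(W,E,C,\beta)$ with $M,w_0\models\varphi$. Let $A_\varphi$ be a finite nonempty set of agents containing those in $\varphi$. For $\gamma:A_\varphi\to\wp(\mathsf S)$, let $M^\gamma$ be $M$ with the capabilities of these agents replaced by $\gamma$.

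### 4.1. All logics: at most $\mathfrak c$

**Definition 4.1.** Let $w_0\in W_0\subseteq W$. Let $\mathcal B$ be a Boolean subalgebra of $\wp(\mathsf S)$ containing the finite sets, the sets occurring in $\varphi$, and $C(a)$ for $a\in A_\varphi$. The pair $(W_0,\mathcal B)$ is *closed* if the following hold whenever $w\in W_0$, $\gamma:A_\varphi\to\mathcal B$, and a subformula $\chi$ of $\varphi$ is false at $M^\gamma,w$.

- **(W1)** If $\chi$ begins with a knowledge operator, its falsity is witnessed by a world of $W_0$, or by a path within $W_0$ in the case of $C_G$.
- **(W2)** If $\chi$ begins with a quantifier, its falsity is witnessed by a new skill set that belongs to $\mathcal B$.

**Lemma 4.2.** *There is a closed pair with $W_0$ and $\mathcal B$ countable. Moreover, $\varphi$ has a model of size at most $\mathfrak c$, and a countable model if it has no quantifiers.*

*Proof.* Start from the required elements. In each of $\omega$ rounds, add one witness for every triple $(w,\gamma,\chi)$ available so far, and close under Boolean operations. The union is countable, and it is closed because $A_\varphi$ is finite. Starting instead from $\mathcal B=\wp(\mathsf S)$ gives a closed pair with $|W_0|\le\mathfrak c$.

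Suppose that $\mathcal B=\wp(\mathsf S)$ or that $\varphi$ has no quantifiers. Then every capability reached in evaluating $\varphi$ lies in $\mathcal B$. By induction on subformulas and (W1), restricting $M$ to $W_0$ preserves the truth of $\varphi$ at $w_0$. ∎

From now on, $(W_0,\mathcal B)$ is a countable closed pair. Quantifiers also reach sets outside $\mathcal B$. The plan is to rebuild the edges so that every skill set behaves like a member of $\mathcal B$.

### 4.2. Projecting skill sets onto a countable lattice

**Definition 4.3.** Let $P$ be a set, $L$ a bounded lattice and $\kappa$ an infinite cardinal. A *$\kappa$-projection* is a monotone map $h:\wp(P)\to L$ with $h(\emptyset)=0$ and $h(P)=1$ that has a cover of size at most $\kappa$. A *cover* is a family $\mathcal V\subseteq\wp(P)$ such that every $X\subseteq P$ is included in some $V\in\mathcal V$ with $h(V)=h(X)$.

The map *lifts upward* if for all $X$ and $x\ge h(X)$ there is $X'\supseteq X$ with $h(X')=x$. *Lifting downward* is defined dually.

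The lifting properties are the usual back conditions for bounded morphisms. Either one implies that $h$ is onto.

**Lemma 4.4** (Transfer). *Let $h:\wp(\mathsf S)\to\mathcal B$ be a $\kappa$-projection. For $a\in A_\varphi$, let $\mathcal I_a\subseteq\wp(\mathsf S)$ satisfy $h[\mathcal I_a]=\mathcal B$. Call $\gamma$ admissible if $\gamma(a)\in\mathcal I_a$ for all $a\in A_\varphi$. Assume the following for every admissible $\gamma$.*

- ***(T1)*** *If $D\in\Lambda$, then $h(\bigcup_{a\in G}\gamma(a))=\bigcup_{a\in G}h(\gamma(a))$ for all groups $G\subseteq A_\varphi$. If $F\in\Lambda$, the same holds for intersections.*
- ***(T2)*** *Each update in $\varphi$ turns $\gamma$ into an admissible $\gamma'$, and turns $h\circ\gamma$ into $h\circ\gamma'$.*
- ***(T3)*** *If $Q\in\Lambda$ and $X\in\mathcal I_a$, then $\mathrm{rg}_Q(X)\subseteq\mathcal I_a$ and $h[\mathrm{rg}_Q(X)]=\mathrm{rg}_Q(h(X))\cap\mathcal B$.*

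*Then $\varphi$ has a model of size at most $\kappa$.*

*Proof.* Let $\mathcal V$ be a cover of size at most $\kappa$, and let $\Gamma$ be an abelian group of size $\kappa$. The new model $N$ has worlds $W_0\times\Gamma$, and $(w,i)$ has the valuation of $w$. Its edge function $E'$ is defined for each unordered pair $\{w,u\}\subseteq W_0$, allowing $w=u$.

- Suppose $E(w,u)\ne\mathsf S$. The family $\{V\in\mathcal V:h(V)\subseteq E(w,u)\}$ is nonempty since $h(\emptyset)=\emptyset$, and it omits $\mathsf S$ since $h(\mathsf S)=\mathsf S$. Choose a map $e_{\{w,u\}}$ from $\Gamma$ onto this family, and put $E'((w,i),(u,j))=e_{\{w,u\}}(i+j)$.
- Suppose $E(w,u)=\mathsf S$, so that $w=u$. Let $E'((w,i),(w,j))$ be $\mathsf S$ if $i=j$, and $\emptyset$ otherwise.

Then $E'$ is symmetric and satisfies positivity. By monotonicity and the definition of a cover, for all $X\subseteq\mathsf S$, $w,u\in W_0$ and $i\in\Gamma$,

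$$h(X)\subseteq E(w,u)\iff X\subseteq E'((w,i),(u,j))\text{ for some }j.\tag{2}$$

We show by induction that, for all subformulas $\psi$ of $\varphi$, admissible $\gamma$ and worlds $(w,i)$,

$$N^\gamma,(w,i)\models\psi\iff M^{h\circ\gamma},w\models\psi.$$

The atomic and Boolean cases are immediate.

For $K_a\chi$, (2) and the induction hypothesis show that the left side holds iff $\chi$ holds in $M^{h\circ\gamma}$ at every $u\in W_0$ linked to $w$ by $h(\gamma(a))$. By (W1), this is equivalent to the right side. The same argument handles $E_G$ and, with (T1), $D_G$ and $F_G$. For $C_G$, (2) shows that $G$-paths from $(w,i)$ project to $G$-paths from $w$ within $W_0$, and that every such path is a projection. Again (W1) applies.

Updates are handled by (T2). For $Q_a\chi$, (T3) and the induction hypothesis show that the left side holds iff $\chi$ holds at $M^{h\circ\gamma},w$ after every replacement of $h(\gamma(a))$ with a member of $\mathrm{rg}_Q(h(\gamma(a)))\cap\mathcal B$. By (W2), this is equivalent to the right side.

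Finally, choose an admissible $\gamma$ with $h(\gamma(a))=C(a)$ for all $a\in A_\varphi$. Then $N^\gamma,(w_0,0)\models\varphi$. ∎

**Lemma 4.5.** *For every countably infinite $P$ and countable bounded lattice $L$, there is an $\aleph_0$-projection $\wp(P)\to L$ that sends finite unions to joins and lifts upward.*

*Proof.* Choose a surjection $e:P\to L$. Put $h(X)=\bigvee_{s\in X}e(s)$ for finite $X$, and $h(X)=1$ for infinite $X$. This map sends finite unions to joins. The finite sets together with $P$ form a cover. To lift $X$ to $x\ge h(X)$, add an $s$ with $e(s)=x$. ∎

Downward lifting takes more work, and the next lemma is the central construction.

**Lemma 4.6.** *For every countably infinite $P$ and countable bounded lattice $L$, there is a $\mathfrak d$-projection $\wp(P)\to L$ that lifts both upward and downward.*

*Proof.* We may take $P=\omega^{<\omega}$. A *tree* is a possibly empty subset of $P$ closed under initial segments. The *children* of $\sigma$ are the nodes $\sigma^\frown k$. A set $Y\subseteq P$ is *branching* if each of its members has infinitely many children in $Y$. The members of a branching set that extend a given node again form a branching set. So do its members outside a given tree.

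For $X\subseteq P$, let $T(X)$ be the least tree including $X$. The *core* $X^\circ$ is the least tree including all branching subsets of $T(X)$. This operation is monotone and idempotent. A tree $R$ is *regular* if $R^\circ=R$. Equivalently, each node of $R$ extends to a member of a branching subset of $R$. In particular, each node of a regular tree has a child in it.

**Step 1: the map.** For a tree $R$, let $\mathrm{Sp}_d(R)$ be the set of nodes of length $d$ with infinitely many children in $R$. The *status* of level $d$ in $R$ is

- *poor*, if $\mathrm{Sp}_d(R)=\emptyset$;
- *rich*, if $\mathrm{Sp}_d(R)\supseteq\{0,\dots,d\}^d$;
- *neutral*, otherwise.

With the order poor $<$ neutral $<$ rich, the status is monotone in $R$. List $L$ as $e_0,e_1,\ldots$, with every element occurring infinitely often. Put $\lambda_0(R)=0$ and

$$
\lambda_{d+1}(R)=\begin{cases}\lambda_d(R)\wedge e_d&\text{if level }d\text{ is poor},\\ \lambda_d(R)&\text{if level }d\text{ is neutral},\\ \lambda_d(R)\vee e_d&\text{if level }d\text{ is rich}.\end{cases}
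$$

Each $\lambda_d$ is monotone in $R$.

For regular $R$, the sequence $\lambda_d(R)$ is eventually constant. For $R=\emptyset$ it is always $0$, and for $R=P$ it is eventually $1$. Otherwise $R$ includes a nonempty branching set, so only finitely many levels are poor. It also omits some node $\tau$. Once $d$ is at least the length and all entries of $\tau$, some member of $\{0,\dots,d\}^d$ extends $\tau$, so level $d$ is not rich.

Let $\lambda(R)$ be the eventual value, and put $h(X)=\lambda(X^\circ)$. Then $h$ is monotone, $h(\emptyset)=0$ and $h(P)=1$.

**Step 2: lifting downward.** Let $R=X^\circ$ and $x\le\lambda(R)$. If $R=\emptyset$, take $X'=X$. Otherwise fix a nonempty branching $Y\subseteq R$. Choose $d$ with $e_d=x$, large enough that $\lambda_d(R)=\lambda(R)$ and $Y$ has a node of length $d$.

For each $\sigma\in R$ of length $d$, choose a child $\sigma^+\in R$, taking $\sigma^+\in Y$ when $\sigma\in Y$. Let $X'$ consist of the members of $X$ that extend some $\sigma^+$. Let $R'$ consist of the nodes of $R$ comparable with some $\sigma^+$. The tree $R'$ is regular, because it agrees with $R$ above each $\sigma^+$. Also $R'=R\cap T(X')$. Hence $R'\subseteq(X')^\circ\subseteq R\cap T(X')=R'$.

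The trees $R'$ and $R$ have the same nodes of length at most $d$, so levels below $d$ keep their status. Level $d$ is poor in $R'$. No later level is poor, because $R'$ includes the part of $Y$ above some $\sigma^+\in Y$. No later level is rich, because nodes of length $d$ have only one child in $R'$. Therefore $h(X')=\lambda_d(R)\wedge e_d=x$.

**Step 3: lifting upward.** Let $R=X^\circ$ and $x\ge\lambda(R)$. If $R=P$, take $X'=X$. Otherwise fix $\tau\notin R$. Choose $d$ greater than the length and all entries of $\tau$, with $e_d=x$ and $\lambda_d(R)=\lambda(R)$. Put

$$\Delta=\{\sigma\in P:\sigma(i)\le d\text{ for all }i<\min(d,|\sigma|)\},\qquad X'=X\cup\Delta.$$

The tree $\Delta$ is regular. If $Y\subseteq T(X)\cup\Delta$ is branching, then $Y\setminus\Delta$ is a branching subset of $T(X)$. Hence $(X')^\circ=R\cup\Delta$.

Nodes of length less than $d$ have finitely many children in $\Delta$, so levels below $d$ keep their status. Level $d$ is rich in $R\cup\Delta$, and no later level is poor. For $d'>d$, the node $\tau^\frown d'{}^\frown0\cdots0$ of length $d'$ lies in $\{0,\dots,d'\}^{d'}$ but in neither $R$ nor $\Delta$. So level $d'$ is not rich. Therefore $h(X')=\lambda_d(R)\vee e_d=x$.

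**Step 4: covering the cores.** Fix a family $\mathcal D$ of $\mathfrak d$ functions $P\to\omega$ that dominates all such functions pointwise. We find a family $\mathcal H$ of at most $\mathfrak d$ trees such that every regular $R$ is included in some $H\in\mathcal H$ with the same status at every level.

Put $\emptyset$ and $P$ into $\mathcal H$. For any other regular $R$, choose $\tau\notin R$. Choose $n$ greater than the length and all entries of $\tau$ such that all levels from $n$ on are neutral. Let $J$ consist of all nodes of $P$ on the poor levels of $R$, together with one node of $\{0,\dots,d\}^d\setminus\mathrm{Sp}_d(R)$ for each neutral level $d<n$.

Every node of $J$ has finitely many children in $R$. So, for some $g\in\mathcal D$, the tree

$$H=\{\sigma:\sigma\text{ does not extend }\tau,\text{ and }\sigma(i)\le g(\sigma\restriction i)\text{ whenever }i<|\sigma|\text{ and }\sigma\restriction i\in J\}$$

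includes $R$. The bounds on $J$ prevent any rise in status below level $n$. The absence of $\tau$ prevents it from level $n$ on.

Each $J$ is a union of finitely many levels and a finite set. Hence only countably many pairs $(\tau,J)$ arise, and at most $\mathfrak d$ trees $H$.

**Step 5: covering what lies outside the core.** Fix a tree $H$. We find at most $\mathfrak d$ trees $V$ with $V^\circ\subseteq H$ such that every tree $T$ with $T^\circ\subseteq H$ is included in one of them.

For each countable ordinal $\alpha$, fix a list $\alpha_0,\alpha_1,\ldots$ of the ordinals $\le\alpha$, allowing repetitions. Given $\alpha$ and $g\in\mathcal D$, define a partial function $\rho$ on $P\setminus H$ by recursion on length. The minimal nodes of $P\setminus H$ receive the value $\alpha$. If $\rho(\sigma)$ is defined, put

$$
\rho(\sigma^\frown k)=\begin{cases}\alpha&\text{if }k\le g(\sigma),\\ \max\{\alpha_i:i\le g(\sigma^\frown k),\ \alpha_i<\rho(\sigma)\}&\text{if }k>g(\sigma),\end{cases}
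$$

leaving the value undefined when the displayed set is empty. Then $V_{\alpha,g}=H\cup\operatorname{dom}\rho$ is a tree. There are at most $\aleph_1\cdot\mathfrak d=\mathfrak d$ such trees.

Suppose a branching subset of $V_{\alpha,g}$ had a node outside $H$. From that node, pass repeatedly within the subset from $\sigma$ to a child $\sigma^\frown k$ with $k>g(\sigma)$. The values of $\rho$ would descend forever. Hence $V_{\alpha,g}^\circ\subseteq H$.

Now let $T$ be a tree with $T^\circ\subseteq H$. Put $Y_0=T\setminus H$. Let $Y_{\xi+1}$ consist of the nodes of $Y_\xi$ with infinitely many children in $Y_\xi$, and take intersections at limits. At some countable stage $\alpha$, this sequence stabilizes at a branching subset of $T\setminus H$, which must be empty.

For $\sigma\in T\setminus H$, let $r(\sigma)$ be the $\xi$ with $\sigma\in Y_\xi\setminus Y_{\xi+1}$. Only finitely many children of $\sigma$ in $T$ have rank at least $r(\sigma)$. So we can choose $g\in\mathcal D$ such that, for all $\sigma\in T\setminus H$:

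- $r(\sigma^\frown k)<r(\sigma)$ whenever $\sigma^\frown k\in T$ and $k>g(\sigma)$;
- $r(\sigma)=\alpha_i$ for some $i\le g(\sigma)$.

By induction on length, $\rho(\sigma)$ is defined and at least $r(\sigma)$ for every $\sigma\in T\setminus H$. This is clear for nodes that receive $\alpha$ outright. In the other case $r(\sigma^\frown k)<r(\sigma)\le\rho(\sigma)$, so $r(\sigma^\frown k)$ belongs to the set whose maximum is taken. Thus $T\subseteq V_{\alpha,g}$.

**Step 6: the cover.** Let $\mathcal V$ collect the trees of Step 5 for all $H\in\mathcal H$. Then $|\mathcal V|\le\mathfrak d$. Given $X$, choose $H$ for $X^\circ$ by Step 4, and then $V\supseteq T(X)$ by Step 5. We have $X^\circ\subseteq V^\circ\subseteq H$. So $X^\circ$ and $V^\circ$ have the same status at every level, and $h(V)=h(X)$. ∎

### 4.3. Logics with smaller models: at most $\aleph_0$ or $\mathfrak d$

Consider the following sets of operators:

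$$
\begin{aligned}
\Lambda_0&=\Omega\setminus\{\boxplus,\boxminus,\Box\},&\Lambda_1&=\Omega\setminus\{F,\boxminus\},&\Lambda_2&=\{C,E,F,+,\boxplus\},\\
\Lambda_3&=\Omega\setminus\{D,F\},&\Lambda_4&=\{C,D,E,-,\boxminus\}.
\end{aligned}
$$

**Lemma 4.7.** *$\ell(\Lambda_0)=\ell(\Lambda_1)=\ell(\Lambda_2)=\aleph_0$, and $\ell(\Lambda_3),\ell(\Lambda_4)\le\mathfrak d$.*

*Proof.* Lemma 4.2 covers $\Lambda_0$. For the other cases we apply Lemma 4.4.

The *blocks* are the atoms of the finite subalgebra of $\wp(\mathsf S)$ generated by the sets occurring in $\varphi$. For each block $P$, we choose a projection $h_P$ onto $\mathcal B_P=\mathcal B\cap\wp(P)$, taking the identity when $P$ is finite. Put

$$h(X)=\bigcup_Ph_P(X\cap P).$$

If each $h_P$ is a $\kappa$-projection, so is $h$: take unions of one covering set from each block. Each $S$ in $\varphi$ is a union of blocks, so

$$h(X\cup S)=h(X)\cup S,\qquad h(X\setminus S)=h(X)\setminus S,\qquad h(S)=S.\tag{3}$$

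*Cases $\Lambda_1$ and $\Lambda_3$.* On infinite blocks, use Lemma 4.5 for $\Lambda_1$ and Lemma 4.6 for $\Lambda_3$. Put $\mathcal I_a=\wp(\mathsf S)$. Condition (T2) follows from (3), the case of $\equiv$ being immediate. For $\Lambda_1$, the map $h$ preserves finite unions and lifts upward, block by block. For $\Lambda_3$, it lifts in both directions. In both cases it is onto. This gives (T1) and (T3).

*Case $\Lambda_2$.* Here each agent is given a private part of each infinite block. Partition such a block $P$ into infinite sets $P_a$, for $a\in A_\varphi$. Take $h_{P,a}:\wp(P_a)\to\mathcal B_P$ from Lemma 4.5, and put

$$h_P(X)=\bigcap_{a\in A_\varphi}h_{P,a}(X\cap P_a).$$

Unions of one covering set from each part form a countable cover, so $h_P$ is an $\aleph_0$-projection. Let $\mathcal I_a$ consist of the sets that include $P_b$ for every infinite block $P$ and every $b\ne a$.

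For $X\in\mathcal I_a$ and infinite $P$, we have $h_P(X\cap P)=h_{P,a}(X\cap P_a)$. Also $\mathcal I_a$ is closed under supersets. Together with (3) and upward lifting, this gives $h[\mathcal I_a]=\mathcal B$, (T2) and (T3).

For (T1), let $\gamma$ be admissible and $X=\bigcap_{a\in G}\gamma(a)$. Then $X\cap P_a$ equals $\gamma(a)\cap P_a$ if $a\in G$, and $P_a$ otherwise. Hence $h_P(X\cap P)=\bigcap_{a\in G}h_P(\gamma(a)\cap P)$. On finite blocks this equation is trivial.

*Case $\Lambda_4$.* Use the same partition, take $h_{P,a}$ from Lemma 4.6, and put

$$h_P(X)=\bigcup_{a\in A_\varphi}h_{P,a}(X\cap P_a).$$

As before, this is a $\mathfrak d$-projection. Let $\mathcal I_a$ consist of the sets disjoint from $P_b$ for every infinite block $P$ and every $b\ne a$. Again $h_P(X\cap P)=h_{P,a}(X\cap P_a)$ for $X\in\mathcal I_a$, and now $\mathcal I_a$ is closed under subsets. With (3) and downward lifting, this gives $h[\mathcal I_a]=\mathcal B$, (T2) and (T3). Finally, $\bigcup_{a\in G}\gamma(a)$ meets $P_b$ in $\gamma(b)\cap P_b$ if $b\in G$, and in $\emptyset$ otherwise. This gives (T1). ∎

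The lower and upper bounds now meet.

**Theorem 4.8.** *Under Convention 2.1, the Löwenheim number of $\mathrm L_\Lambda$ is given by Table 2 for every $\Lambda\subseteq\Omega$. If $\Lambda$ contains a quantifier, this number is the least model size of a single formula with three agents and one atom. The same statements hold over reflexive models.*

**Table 2.** Summary of the results.

| Condition on $\Lambda$ | $\ell(\Lambda)$ | Number of logics |
|---|---|---|
| included in $\Lambda_0$, $\Lambda_1$ or $\Lambda_2$ | $\aleph_0$ | 648 |
| contains $\boxminus$ and is included in $\Lambda_3$ or $\Lambda_4$ | $\mathfrak d$ | 264 |
| otherwise | $\mathfrak c$ | 1136 |

*Proof.* Lemmas 4.2 and 4.7 give the upper bounds. In the first row, if $Q\in\Lambda$, then $\mathsf{inf}^Q$ attains the bound by Lemmas 3.2 and 3.3(1). In the second row, $\delta$ attains it by Theorem 3.5.

Let $\Lambda$ fall in the third row. A subset of $\Lambda_3$ or $\Lambda_4$ without $\boxminus$ is a subset of $\Lambda_1$. So $\Lambda$ is included in none of $\Lambda_0,\dots,\Lambda_4$, and in particular it contains a quantifier.

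- Suppose $F\in\Lambda$. If $\Box$ or $\boxminus$ is in $\Lambda$, row 1 or 2 of Table 1 applies. Otherwise $\boxplus\in\Lambda$, and $\Lambda\not\subseteq\Lambda_2$ supplies one of $D,-,=,\equiv$. Then one of rows 3–6 applies.
- Suppose $F\notin\Lambda$. Then $\Lambda\not\subseteq\Lambda_1$ gives $\boxminus\in\Lambda$, and $\Lambda\not\subseteq\Lambda_3$ gives $D\in\Lambda$. Now $\Lambda\not\subseteq\Lambda_4$ supplies one of $+,=,\equiv,\boxplus,\Box$. Then one of rows 7–10 applies.

Theorem 3.8 therefore gives the lower bound $\mathfrak c$.

The first row of Table 2 contains $2^8+(2^9-2^7)+2^3=648$ logics, and the second contains $2^8+2^3=264$. Finally, $M^*$ is reflexive, and the constructions of Lemmas 4.2 and 4.4 preserve reflexivity. ∎

**Corollary 4.9.** *If ZFC is consistent, each of the following statements is independent of it.*

1. *The formula $\delta$ has a model with at most $\aleph_1$ worlds.*
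2. *Every satisfiable formula of $\mathrm L_\boxminus$ has a model with fewer than $\mathfrak c$ worlds.*
3. *The formula $\mathsf{field}^\Box$ has a model with at most $\aleph_1$ worlds.*

*Proof.* By Theorems 3.5, 3.8 and 4.8, the statements are equivalent to $\mathfrak d=\aleph_1$, to $\mathfrak d<\mathfrak c$ and to the continuum hypothesis, respectively. The consistency facts in Section 2.3 apply. ∎

## 5. Discussion

Exactly 648 of the logics of [LW26] have the countable model property. Each of the other 1400 has a formula that is valid on all countable models without being valid. For these logics, no procedure that builds only countable weighted models, such as unravelling into a countable tree, can supply a model for every satisfiable formula. This limits what can be proved about their models. It does not by itself settle decidability or axiomatizability, which are not addressed here.

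The proofs also explain why upskilling and downskilling differ. Under upskilling, all infinite skill sets can be made to behave like the full set, which leaves only countably many cases (Lemma 4.5). Under downskilling, a formula can demand that every lower type remain reachable from every skill set. That demand permits descents which retain arbitrary finite sets of skills (Lemma 3.4), and the limits of those descents require $\mathfrak d$ edges.

The grammar of [LW26] allows infinite skill sets in updates. Only rows 4, 7 and 8 of Table 1 use this freedom. If updates are limited to finite sets, those sets miss the unique infinite block in the proof of Lemma 4.7. Then $-$ preserves admissibility in Case $\Lambda_2$, and $+$ and $=$ preserve it in Case $\Lambda_4$. The classification therefore holds for that grammar too, with $-$ added to $\Lambda_2$, with $+$ and $=$ added to $\Lambda_4$, and with the counts adjusted.

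Two questions remain. The first is whether the uncountable bounds can be attained with one or two agents. The second concerns S5 models, which arise from data tables as in [LW26, Section 2.3]. All the lower bounds hold there, since $M^*$ is an S5 model, and so does the upper bound $\mathfrak c$. The construction of Lemma 4.4 need not preserve transitivity, however. For the quantified logics in the first two rows of Table 2, the exact value over S5 models is left open.
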